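# The Stability Radius of Robust Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the expansion of consideration sets under prior ambiguity extends beyond the symmetric problem of finding the best of $N$ plans. Keeping Shannon attention costs and fixed stakes, we perturb the payoffs and determine the order of the largest perturbation that expansion survives for all priors. For Cressie–Read divergences of index $k\ge1$, including Kullback–Leibler, and for Average Value-at-Risk, this order is $1/N$. Below a constant multiple of $1/N$, consideration sets grow with ambiguity. At a larger constant multiple, exponentially many can occur, even under a uniform prior. For $k<1$, including the Hellinger and Burg divergences, there is no margin once $N\ge4$. An arbitrarily small perturbation and a suitable prior produce $2^{N-2}$ consideration sets, whereas the unperturbed problem has at most $N$. With unrestricted payoffs and $N$ states, all $2^N-1$ nonempty sets can occur under each of these specifications.

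## 1. Introduction

A rationally inattentive decision maker (DM) usually ignores some of her options. Under Shannon costs she follows a weighted logit rule (Matějka and McKay, 2015), and the options with positive weight form her consideration set (Caplin, Dean, and Leahy, 2019).

Hansen, Miao, and Xing (2025) and Melo (2026) ask how this set changes when the DM distrusts her prior. In a central application there are $N$ plans and $N$ states. Plan $i$ pays $u_G$ in state $i$ and $u_B<u_G$ elsewhere. Kullback–Leibler (KL) ambiguity then weakly enlarges the consideration set (Melo, 2026, Prop. 6). Melo's numerical example for Average Value-at-Risk (AV@R) shows the same growth. In his insurance interpretation, a consumer with greater doubts about her risks examines more plans.

This paper asks how much that conclusion depends on exact symmetry. We define the *stability radius* as the distance from the symmetric problem to the payoffs at which, for some prior, greater ambiguity makes the DM drop a plan. Distances are measured in exponentiated payoffs. The stakes are $\delta=e^{(u_G-u_B)/\xi}-1$, where $\xi$ is the cost of attention.

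Our first contribution extends the expansion result. It holds within distance $\delta/(20(N+\delta))$ of the symmetric problem, for every full-support prior, under AV@R and every Cressie–Read divergence of index $k\ge1$ (Theorem 1).

Our second contribution shows that the order $1/N$ cannot be improved. For every smooth divergence and for AV@R, expansion fails within distance $\delta/(N-2)$ when $N>\delta+2$. More generally, for integers $\delta<K\le N-2$, distance $\delta/K$ allows $2^{N-K-1}$ different consideration sets as ambiguity varies (Theorem 2).

Our third contribution shows that KL is a boundary case of the Cressie–Read family. For every $k<1$ and $N\ge4$ the stability radius is zero: arbitrarily small perturbations, with suitable priors, yield a quarter of all subsets of the menu (Theorem 3). Finally, when payoffs are unrestricted, every nonempty subset can occur, under any smooth divergence or AV@R (Theorem 4).

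### 1.1. Related literature

The closest results are those of Hansen, Miao, and Xing (2025) and Melo (2026). They extend the threshold rule of Caplin, Dean, and Leahy (2019), which relies on symmetry. We use Melo's model and optimality conditions, but our perturbed problems have no such threshold rule. One step of our proof uses the Hölder argument behind the Cressie–Read dual of Duchi and Namkoong (2021). Theorem 3 exploits the ability of some divergences to put substantial weight on nearly impossible states, which Bayraksan and Love (2015) call "popping" a scenario.

Exponentially long paths in optimization go back to Klee and Minty (1972). Our folding lemma uses the triangular complementarity matrix of Murty (1978); see also Fathi (1979). Gärtner, Jaggi, and Maria (2012) and Mairal and Yu (2012) construct exponential paths for support vector machines and the Lasso. The induction in Theorem 4, where each new plan reverses the earlier path, is in the spirit of the latter. To our knowledge, the stability radius and its change at $k=1$ are new.

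Section 2 presents the model, Section 3 the stability result, and Section 4 the constructions. Section 5 concludes. Proofs are in Appendix A.

## 2. The DRO-RI Model

Plans and states share an index set of size $N\ge2$. Let
$$a_{i\theta}\triangleq e^{(u(i,\theta)-u_B)/\xi}>0,$$
and let $a_i$ be the row of plan $i$. For a policy $x\in\Delta_N$ of unconditional choice probabilities, put
$$y\triangleq\sum_i x_ia_i,\qquad \ell\triangleq\log y,\qquad A(x)\triangleq\{i:x_i>0\}.$$
Products, quotients, and logarithms of vectors are coordinatewise. A dot denotes the inner product, and $\mathbf 1_S$ is the indicator of $S$.

Up to a change of units, the distributionally robust rational inattention (DRO-RI) problem is (Melo, 2026, Prop. 2)
$$\max_{x\in\Delta_N}\ \min_{\nu\in\mathcal B(\rho)}\ \mathbb E_\nu[\ell(x)].\tag{1}$$

### 2.1. Uncertainty sets

The benchmark prior $\mu$ always has full support. A divergence is *smooth* if its generator $\phi$ is convex, lower semicontinuous, and $C^2$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. For $\rho\ge0$ it defines
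$$\mathcal B(\rho)=\Big\{\nu\in\Delta_N: I_\phi(\nu,\mu)\triangleq\sum_\theta\mu_\theta\,\phi(\nu_\theta/\mu_\theta)\le\rho\Big\}.$$

The Cressie–Read divergence of index $k\in\mathbb R$ has $\phi'(t)=(t^{k-1}-1)/(k-1)$, read as $\log t$ when $k=1$. Up to scale, $k=2,1,\tfrac12,0,-1$ give the modified $\chi^2$, KL, Hellinger, Burg, and $\chi^2$ divergences.

AV@R at level $\beta=1/(1+\rho)$ corresponds to $\mathcal B(\rho)=\{\nu\in\Delta_N:\nu\le(1+\rho)\mu\}$. We label this case $k=\infty$.

A *worst-case prior* for $x$ is an inner minimizer in (1). Given one, put $q\triangleq\nu/y$, and call plan $i$ *tight* if it maximizes $q\cdot a_i$. Rescaling $q$ does not affect tightness. Part (i) below is a form of Melo's Proposition 5.

**Lemma 1.** *Consider a smooth divergence or AV@R.*

*(i) A policy $x$ is optimal if and only if it has a worst-case prior $\nu$ under which every plan in $A(x)$ is tight.*

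*(ii) If this $\nu$ has full support and the tight rows are affinely independent, then $x$ is the only optimal policy.*

*(iii) For any worst-case prior, $\ell_\theta<\ell_{\theta'}$ implies $\nu_\theta/\mu_\theta\ge\nu_{\theta'}/\mu_{\theta'}$.*

### 2.2. Finding the best alternative

The symmetric problem is $a^0_{i\theta}=1+\delta\,\mathbf 1\{i=\theta\}$, with $\delta>0$. Write $\|a-a^0\|\triangleq\max_{i,\theta}|a_{i\theta}-a^0_{i\theta}|$.

**Definition.** A set $S$ *occurs* in the problem $(a,\mu)$ if, at some radius, every optimal policy has $A(x)=S$. A matrix $a$ has the *expansion property* if $A(\hat x)\subseteq A(x)$ for every $\mu$ and all policies $\hat x,x$ that are optimal at radii $\hat\rho<\rho$. The *stability radius* of specification $k$ is
$$\varepsilon_k(N,\delta)\triangleq\inf\{\|a-a^0\|: a>0\text{ lacks the expansion property}\}.$$

At $a^0$, at most $N$ sets occur. Indeed, the tight plans are those maximizing $q_i$. If $\mu_i\ge\mu_j$ and $x_i=0<x_j$, Lemma 1(iii) gives $q_i=\nu_i\ge\nu_j>q_j$, a contradiction. Every consideration set is therefore an initial segment of the prior ranking.

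## 3. Stability of Robust Consideration Sets

**Theorem 1.** *Let $1\le k\le\infty$ and*
$$\|a-a^0\|\le\frac{\delta}{20(N+\delta)}.$$
*Then (1) has a unique solution for every full-support prior and every radius, and $a$ has the expansion property.*

The bound depends on neither $k$ nor the prior. Taking $\hat\rho=0$ gives Melo's inclusion $B\subseteq A(x^\star)$, where $B$ is the consideration set without ambiguity.

To see the intuition, note that some plan has probability at least $1/N$. Its state is better, by about $\delta/N$ or more, than the state of any excluded plan. Greater ambiguity moves weight from the first kind of state to the second, which favors a plan on the margin of exclusion. The proof shows that smaller payoff errors cannot reverse this effect, even after all other plans adjust.

## 4. The Limits of Expansion

### 4.1. Perturbations of order $1/N$

**Theorem 2.** *Consider a smooth divergence or AV@R, and an integer $K$ with $\delta<K\le N-2$. There is a positive matrix $a$ with $\|a-a^0\|\le\delta/K$ for which, under the uniform prior, at least $2^{N-K-1}$ sets occur. One of them is a proper subset of the benchmark consideration set $B$.*

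For large $N$, taking $K=\lfloor N/2\rfloor$ gives at least $2^{N/2-1}$ sets within distance $2\delta/(N-1)$. At any fixed positive distance, a constant fraction of all subsets can occur.

The construction has $K$ core plans, each chosen with probability near $1/K$. A perturbation of size $\delta/K$ cancels the advantage of their states. Ambiguity then acts through one distinguished state, and the remaining $N-K-1$ plans displace one another.

### 4.2. The Cressie–Read case $k<1$

**Theorem 3.** *Let $k<1$, $N\ge4$, $\delta>0$, and $\varepsilon>0$. There are a positive matrix $a$ with $\|a-a^0\|\le\varepsilon$ and a full-support prior for which at least $2^{N-2}$ sets occur. Two of them are incomparable under inclusion.*

For $k<1$, an interior worst-case prior is proportional to $\mu(\ell-h)^{-1/(1-k)}$, with a pole $h$ below the worst payoff. We make one state very unlikely and slightly worse than the others. The pole then lies next to that state's payoff. Further ambiguity inflates that state while leaving the other odds almost unchanged, so the effect behind Theorem 1 disappears.

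Theorems 1–3 together cover the whole family.

**Corollary 1.** *Let $N\ge4$ and $N>\delta+2$. Then $\varepsilon_k(N,\delta)=0$ for $k<1$, whereas*
$$\frac{\delta}{20(N+\delta)}\le\varepsilon_k(N,\delta)\le\frac{\delta}{N-2}\qquad\text{for }1\le k\le\infty.$$

### 4.3. Application: Unrestricted insurance menus

The plans that enter and leave in Theorems 2 and 3 have very small choice probabilities. Without the restriction on payoffs, the entire policy can move.

**Theorem 4.** *Consider a smooth divergence or AV@R. For every $N\ge2$ there is a problem with $N$ plans and $N$ states in which all $2^N-1$ nonempty sets occur.*

The example has one no-loss state and $N-1$ loss states. A higher-numbered plan has a higher premium and pays weakly more in every loss state. Despite this ordering, each plan is chosen with certainty at some radius, and each combination of plans is considered at another.

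## 5. Final Remarks

Prior ambiguity expands consideration near the symmetric problem under KL, AV@R, and the Cressie–Read divergences between them. For fixed stakes, the permitted payoff error shrinks like $1/N$. Under the remaining Cressie–Read divergences, no positive error is safe for all priors once $N\ge4$.

Some questions remain open. The two bounds in Corollary 1 differ by a factor of about 20 for large $N$. We also do not characterize the divergences outside the Cressie–Read family that have a positive radius. Finally, our examples are worst cases, and random perturbations may behave better.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The function $\mathbb E_\nu[\ell(x)]$ is continuous, concave in $x$, and linear in $\nu$, on compact convex sets. By the minimax theorem, $x$ is optimal exactly when it belongs to a saddle point $(x,\nu)$. The derivative in $x_i$ is $q\cdot a_i$, which proves (i).

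Any other optimal policy also maximizes $\mathbb E_\nu[\ell]$. If $\nu$ has full support, strict concavity forces that policy to have the same $y$. It is then supported on the same tight plans, which proves (ii).

If (iii) failed, we could move mass from $\theta'$ to $\theta$ until their likelihood ratios agreed. This lowers $\mathbb E_\nu[\ell]$. It stays in $\mathcal B(\rho)$, by Jensen's inequality for a divergence and directly for AV@R. $\square$

### A.2. Proof of Theorem 1

Put $L=N+\delta$ and $\varepsilon=\delta/(20L)$, so that $\varepsilon\le1/20$ and $N\varepsilon\le\delta/20$. We begin with a linear estimate.

**Lemma 2.** *Let $\|a-a^0\|\le\varepsilon$, let $T$ be a set of plans, and let $j\in T$. Let $v$ be supported on $T$ with $\sum_i v_i=0$, and put $w=\sum_iv_ia_i$. Suppose that*
$$w_\theta=\tilde y_\theta(\kappa-p_\theta)-F_\theta\quad\text{for all }\theta,\tag{2}$$
*where $\kappa\in\mathbb R$ and the following hold.*

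*(a) $p_j=0$. For some $q>0$ and all $i\in T$, we have $q_i\ge0.9\max q$ and $(a_i-a_j)\cdot(qp)=0$.*

*(b) $\tilde y\ge0$ and $\sum_\theta\tilde y_\theta\le1.2L$. Also $\tilde y_\theta\ge0.8$ if $\theta=j$ or $\theta\notin T$.*

*(c) $F_j=0$ and $\Phi\triangleq\sum_{i\in T}F_i\ge0$. Also $F_\theta\ge-0.15\Phi/L$ on $T$, and $|F_\theta|\le0.15\Phi/L$ off $T$.*

*If $\Phi>0$, then $v_j>0$. If $\Phi=0$, then $v=p=0$.*

*Proof.* Define
$$V=\delta\|v\|_1,\qquad Y=\sum_{i\in T}\tilde y_i,\qquad Z=\kappa Y,\qquad R=Y\max_{i\in T}|p_i|.$$
Since $v$ sums to zero,
$$|w_\theta-\delta v_\theta|\le0.05V/L.\tag{3}$$

By (a), each $i\in T$ satisfies $\delta q_i|p_i|\le2N\varepsilon(\max q)\|p\|_\infty$, and so $|p_i|\le\|p\|_\infty/9$. Either $p=0$, or $\|p\|_\infty$ is attained off $T$. There, (2) and (3) give
$$|p_\theta|\le|\kappa|+\frac{0.05V+0.15\Phi}{0.8L}.$$
In both cases,
$$9R\le|Z|+0.075V+0.225\Phi.$$

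Now sum (2) over $T$, first with signs and then in absolute value. Using (3) and $\sum_{i\in T}|F_i|\le1.3\Phi$, we get
$$|Z-\Phi|\le R+0.05V,\qquad 0.95V\le|Z|+R+1.3\Phi.$$
Eliminating $|Z|$ gives
$$8R\le1.225\Phi+0.125V,\qquad 0.9V\le2.3\Phi+2R.$$
Hence $V\le3\Phi$, $R\le0.2\Phi$, and $|Z-\Phi|\le0.35\Phi$.

If $\Phi=0$, these bounds give $v=0$, $\kappa=0$, and then $p=0$. If $\Phi>0$, we use $w_j=\tilde y_jZ/Y$ and (3) to obtain
$$\delta v_j\ge\Big(\frac{0.8\cdot0.65}{1.2}-0.15\Big)\frac{\Phi}{L}>0.\qquad\square$$

We now prove the theorem in five steps.

*Step 1 (uniqueness).* Let $(x,\nu)$ be a saddle point. Comparing a tight plan $i$ with the plan whose state maximizes $q$ gives $\delta q_i\ge(\delta-2N\varepsilon)\max q$. Thus
$$q_i\ge0.9\max q\quad\text{for every tight }i.\tag{4}$$

We have $|y_\theta-1-\delta x_\theta|\le\varepsilon$. Call $\theta$ *low* if $y_\theta\le1+\varepsilon$. Every state outside $A(x)$ is low. Since $\max y\ge1+\delta/N-\varepsilon$, each low state satisfies
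$$\max\ell-\ell_\theta\ge1-\frac{1+\varepsilon}{1+\delta/N-\varepsilon}\ge\frac{0.9\,\delta}{L}.\tag{5}$$

By (4), $\nu$ is positive on $A(x)$, which contains the best states by (5). By Lemma 1(iii), it is positive on the other states too. The rows of $a$ are affinely independent, because $\|\sum_iv_ia_i\|_1\ge0.95\,\delta\|v\|_1$ whenever $\sum_iv_i=0$. Lemma 1(ii) now gives uniqueness.

The correspondence $\rho\mapsto\mathcal B(\rho)$ has a closed graph, and it is lower hemicontinuous by mixing with $\mu$. By Berge's theorem, the value and the optimal policy are continuous in $\rho$.

*Step 2 (a plan that leaves).* Suppose plan $j$ is considered at one radius and excluded at a larger one. Let $\rho$ be the first subsequent radius at which it is excluded, and let $x$ be the policy there.

Take radii $\hat\rho\uparrow\rho$ with saddle points $(\hat x,\hat\nu)$. Along a subsequence, $T=A(\hat x)$ is constant and $\hat\nu\to\nu$. Then $j\in T$, $A(x)\subseteq T$, and $(x,\nu)$ is a saddle point at which all of $T$ is tight. Since $j$ is low, $\ell$ is nonconstant, and so is $\hat\ell$ eventually.

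For finite $k$, the priors have full support by Step 1. The Lagrange conditions therefore read $\ell_\theta+\lambda\phi'(\nu_\theta/\mu_\theta)=\eta$. As $\ell$ is nonconstant, $\lambda>0$ and the constraint binds. With $\gamma=1/(k-1)$, this gives
$$\nu\propto\mu e^{-s\ell}\quad(k=1),\qquad \nu\propto\mu(h-\ell)^\gamma\quad(1<k<\infty),\tag{6}$$
where $s=1/\lambda$ and $h=\eta+\gamma\lambda>\max\ell$. The same holds with hats. The conditions at two states with different $\ell_\theta$ determine $(\lambda,\eta)$ continuously, so the hatted parameters converge to the unhatted ones.

For $k=\infty$, put $h=\max\ell$ and $\hat h=\max\hat\ell$. Pass to a subsequence on which $P=\arg\max\hat\ell$ is constant. Because $\hat\nu$ charges $P$, it equals $(1+\hat\rho)\mu$ off $P$. Both along the sequence and in the limit, we thus have
$$\ell=h\text{ on }P,\qquad \nu=(1+\rho)\mu\text{ off }P.\tag{7}$$
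By (5), $P$ contains no low state.

*Step 3 (the parameter is monotone).* For $k>1$, put $s=-h$. We claim that $s\ge\hat s$ for every $k\ge1$.

For $k=1$, let $U=-\lambda\log\mathbb E_\mu[e^{-\ell/\lambda}]$. The saddle property and Gibbs' inequality give
$$U-\lambda\rho=\mathbb E_\nu[\ell]\ge\mathbb E_\nu[\hat\ell]\ge\hat U-\hat\lambda\rho.$$
Adding the inequality with the roles exchanged gives $(\hat\lambda-\lambda)(\rho-\hat\rho)\ge0$, as required.

For $k>1$, the uncertainty set is $\{\|\nu/\mu\|_{L^k(\mu)}\le m\}$, where $m=(1+k(k-1)\rho)^{1/k}$, or $m=1+\rho$ if $k=\infty$. Let $W$ be the norm of $h-\ell$ with the conjugate exponent. Hölder's inequality holds with equality under (6) or (7), so
$$h-mW=\mathbb E_\nu[\ell]\ge\mathbb E_\nu[\hat\ell]\ge\hat h-m\hat W.$$
Together with its counterpart, this gives
$$m(W-\hat W)\le h-\hat h\le\hat m(W-\hat W).$$
Since $m>\hat m$, we conclude that $W\le\hat W$ and $h\le\hat h$.

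*Step 4 (linearization).* Rescale so that $q_j=\hat q_j=1$. Divide the nonzero vector
$$(x-\hat x,\ \log q-\log\hat q,\ s-\hat s)$$
by its norm, and take a subsequential limit $(v,p,\omega)\ne0$. Then $\omega\ge0$ and $v_j\le0$. The vector $v$ is supported on $T$ and sums to zero. Tightness of $T$ and (4) give condition (a) of Lemma 2.

Put $w=\sum_iv_ia_i$ and $b_\theta=\gamma/(h-\ell_\theta)$. Linearizing (6) and (7) gives, for some constant $c$,
$$\begin{aligned}
k=1:&\quad p_\theta=c-\omega\ell_\theta-(1+s)w_\theta/y_\theta,\\
1<k<\infty:&\quad p_\theta=c-\omega b_\theta-(1+b_\theta)w_\theta/y_\theta,\\
k=\infty:&\quad p_\theta=c-w_\theta/y_\theta\text{ off }P,\qquad w_\theta=-\omega y_\theta\text{ on }P.
\end{aligned}$$
Solve for $w$, and rescale $p$ and $\omega$ by positive constants. The result is (2) with $F=\omega f$, where
$$\begin{aligned}
k=1:&\quad \tilde y=y, && f=y(\ell-\ell_j),\\
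1<k<\infty:&\quad \tilde y=y\,\frac{1+b_j}{1+b}, && f=y(\ell-\ell_j)\chi,\qquad \chi\triangleq\frac{h+\gamma-\ell_j}{h+\gamma-\ell},\\
k=\infty:&\quad \tilde y=y\,\mathbf 1_{P^c}, && f=\delta\,\mathbf 1_P.
\end{aligned}$$

*Step 5 (conditions (b) and (c)).* We have $y_\theta\ge0.95$ and $\sum_\theta y_\theta\le1.05L$. For $k=\infty$, both conditions follow from $\emptyset\ne P\subseteq T\setminus\{j\}$.

Let $k$ be finite, with $\chi=1$ if $k=1$. A low state satisfies $|\ell_\theta-\ell_j|\le2\varepsilon/0.95$. By (5), both $\tilde y_\theta/y_\theta$ and $\chi_\theta$ then lie in $[1/1.12,\,1.12]$. Every other state has $\ell_\theta>\ell_j$, and hence $\tilde y_\theta\le y_\theta$. This proves (b).

Since $\chi_\theta-1$ is zero or has the sign of $\ell_\theta-\ell_j$,
$$f_\theta\ge y_\theta\log(y_\theta/y_j)\ge y_\theta-y_j\ge\delta x_\theta-2\varepsilon.$$
Thus $\sum_{i\in T}f_i\ge0.9\delta$ and $f_\theta\ge-0.1\delta/L$. Off $T$,
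$$|f_\theta|\le1.05\cdot1.12\cdot\frac{2\varepsilon}{0.95}<0.135\,\frac{\delta}{L}.$$
This proves (c).

In all cases, $\Phi>0$ exactly when $\omega>0$. If $\omega>0$, Lemma 2 contradicts $v_j\le0$. If $\omega=0$, it contradicts $(v,p,\omega)\ne0$. Hence no plan ever leaves. $\square$

### A.3. A common construction

The next two lemmas are used for Theorems 2 and 3. Let $M=\{1,\ldots,n\}$.

**Lemma 3 (Folding).** *For each $S\subseteq M$ there is $t_S\in(0,1]$ with the following property. If $G:[0,1]^n\to\mathbb R^n$ is continuous and*
$$\Big|G_j(z)-\Big(t_S-2^{-j}-z_j-2\sum_{l<j}z_l\Big)\Big|\le6^{-n}\quad\text{for all }j,z,$$
*then some $z$ with support $S$ satisfies $G(z)\le0$, with equality on $S$. For $S=\{1\}$ one may take $t_S=1$.*

*Proof.* Given $t$, define $\pi_j=t-2^{-j}-2\sum_{l<j}(\pi_l)_+$. Equivalently,
$$\pi_1=t-\tfrac12,\qquad \pi_{j+1}=2^{-j-1}-|\pi_j|.$$
Solve this backwards by setting $\pi_n=\pm2^{-n-1}$ and $\pi_j=\pm(2^{-j-1}-\pi_{j+1})$, with the plus sign exactly on $S$. By induction, $\pi_j$ is an odd multiple of $2^{-n-1}$, has the chosen sign, and satisfies $|\pi_j|<2^{-j}$. Put $t_S=\pi_1+\frac12$.

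The choice $t=1$ gives $\pi_1=\frac12$ and $\pi_j=-2^{-j}$ for $j>1$, so it also serves for $S=\{1\}$. In every case $|\pi_j|\ge2^{-n-1}$.

The map $z\mapsto(z+G(z))_+$ sends $[0,1]^n$ into itself, so it has a fixed point by Brouwer's theorem. There $G\le0$, with equality where $z_j>0$. Induction on $j$ gives
$$|z_j+G_j(z)-\pi_j|\le3^{j-1}6^{-n}<2^{-n-1}.$$
Hence $z_j>0$ exactly when $j\in S$. $\square$

Partition the index set as $\{0\}\cup M\cup C$, with $|C|=K\ge1$. Take vectors $\bar y,\bar q>0$ and $f_1,\ldots,f_n$, all constant on $C$. Let $\bar a$ be a positive matrix with rows $\bar a_0$ and
$$\bar a_j=\bar y+f_j\quad(j\in M),\qquad \bar a_c=\bar y+\delta(\mathbf 1_c-\mathbf 1_C/K)\quad(c\in C).$$
Assume that, for some positive numbers $D$ and $d_\theta$,
$$\begin{gathered}
f_j(0)=0,\qquad \bar q\cdot f_j=0,\qquad \bar q\cdot(\bar a_0-\bar y)<0,\\
\sum_{\theta\ne0}d_\theta f_j(\theta)f_l(\theta)=D\,\mathbf 1\{j=l\}.
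\end{gathered}\tag{8}$$

For small $\tau,\sigma>0$, obtain $a$ from $\bar a$ by changing only the rows in $M$:
$$a_j=\bar a_j+2\sum_{l>j}\tau^{l-j}f_l+\sigma\tau^je_j,\qquad e_j=D\Big(\mathbf 1_0-\frac{\bar q_0-\sigma+\sigma2^{-j}}{\bar q\cdot\mathbf 1_C}\,\mathbf 1_C\Big).$$
For $z\in[0,1]^n$, let $x(z)$ put mass $\sigma^2\tau^jz_j$ on each $j\in M$ and spread the rest evenly over $C$. Writing $\zeta_l=z_l+2\sum_{j<l}z_j$, we have
$$y-\bar y=\sigma^2\sum_{l\in M}\tau^l\zeta_lf_l+O(\sigma^3).\tag{9}$$
In particular, $y_0-\bar y_0=O(\sigma^3)$, and $y$ is constant on $C$. Here and in A.4–A.5, error terms refer to $\sigma\to0$ with $\tau$ fixed, uniformly in $z$ and $t$.

**Lemma 4.** *Assume (8). Suppose that for each small $\tau$ and each sufficiently small $\sigma$ there is a full-support prior $\mu$ with the following property. For each $t\in[0,1]$ there is a continuous map $z\mapsto q(z)>0$, with $q(z)$ constant on $C$, such that $qy$ is proportional to a worst-case prior for $x(z)$ at some radius, and*
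$$\begin{aligned}
q_0&=\bar q_0-\sigma(1-t)+o(\sigma),\\
q_\theta&=\bar q_\theta-d_\theta(y_\theta-\bar y_\theta)+o(\sigma^2)\qquad(\theta\ne0).
\end{aligned}\tag{10}$$
*If $\tau$ and then $\sigma$ are small enough, every set $C\cup S$ with $S\subseteq M$ occurs, at a radius associated with $t=t_S$.*

*Proof.* By (8)–(10),
$$q\cdot f_l=-D\sigma^2\tau^l\zeta_l+o(\sigma^2),\qquad q\cdot e_j=D\sigma(t-2^{-j})+o(\sigma).$$
Therefore
$$G_j(z)\triangleq\frac{q\cdot(a_j-\bar y)}{D\sigma^2\tau^j}=t-2^{-j}-\zeta_j-2\sum_{l>j}\tau^{2(l-j)}\zeta_l+o(1).$$
Since $|\zeta_l|\le2n$, we can choose $\tau$ and then $\sigma$ so that the last two terms total at most $6^{-n}$ in absolute value. Apply Lemma 3 with $t=t_S$.

At the resulting $z$, we have $q\cdot a_j\le q\cdot\bar y$ on $M$, with equality on $S$. Equality also holds on $C$, because $q$ is constant there. Plan $0$ satisfies the strict inequality, by (8) and $q\to\bar q$. So $x(z)$ has support $C\cup S$ and is optimal by Lemma 1(i).

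For small $\sigma$, the vectors $a_j-\bar y$ with $j\in M$ are linearly independent by (8), and they are constant on $C$. Consider an affine dependence among the rows in $M\cup C$. Comparing coordinates in $C$ shows that its coefficients on $C$ are equal. Its coefficients on $M$ then vanish, and so do the rest. Lemma 1(ii) gives uniqueness. $\square$

### A.4. Proof of Theorem 2

Let $n=N-K-1$ and $b=\sqrt{K/(N-1)}$, and let $\mu$ be uniform. Set
$$\bar y=\mathbf 1+\frac{\delta}{2K}\mathbf 1_0,\qquad \bar q=1/\bar y,\qquad d_\theta=1,$$
$$f_j=\delta\Big(\mathbf 1_j-\frac{1-b}{n}\mathbf 1_M-\frac bK\mathbf 1_C\Big),\qquad \bar a_0=(1+\delta)\mathbf 1_0+\Big(1-\frac\delta K\Big)\mathbf 1_{M\cup C}.$$
Then $\bar q\cdot f_j=0$, and
$$f_j\cdot f_l=\delta^2\Big(\mathbf 1\{j=l\}-\frac{1-b^2}{n}+\frac{b^2}{K}\Big)=\delta^2\,\mathbf 1\{j=l\}.$$
Also $\bar q\cdot(\bar a_0-\bar y)<\delta-(N-1)\delta/K<0$. So (8) holds.

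Every row of $\bar a$ is within $\delta/K<1$ of the corresponding row of $a^0$. The bound is strict on $M$, since $b<1$ and $(1-b)/n<1/(N-1)$. For small $\tau$ and $\sigma$, the matrix $a$ is therefore positive and $\|a-a^0\|\le\delta/K$.

It remains to construct $q$. Put $r=\sigma(1-t)$.

For AV@R, let $q_\theta=1/y_\theta$ for $\theta\ne0$, and let $q_0=(1-r\bar y_0)/y_0$. The prior proportional to $qy$ equals $(1+\rho)\mu$ off state $0$, for some $\rho\ge0$. As state $0$ is the unique best state, this is a worst-case prior. Expansion (10) follows from (9).

For a smooth divergence, let $\psi$ be the inverse of $\phi'$ near $1$. It is $C^1$, with $\psi(0)=1$ and $\psi'(0)=1/\phi''(1)$. Put
$$s=\frac{r\,\phi''(1)\,\bar y_0}{\log\bar y_0},\qquad \nu_\theta=\mu_\theta\,\psi(\eta-s\ell_\theta),\qquad q_\theta=\frac{\psi(\eta-s\ell_\theta)}{\psi(\eta)\,y_\theta}.$$
Here $\eta\in[s\min\ell,\,s\max\ell]$ is the unique number that makes $\nu$ a probability vector. It is continuous in $z$.

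For $s>0$, the first-order conditions show that $\nu$ minimizes $\mathbb E_\nu[\ell]+I_\phi(\nu,\mu)/s$. It is thus a worst-case prior at radius $I_\phi(\nu,\mu)$. For $s=0$, it equals $\mu$, the only prior at radius zero.

For $\theta\ne0$ we have $s\ell_\theta=O(\sigma^3)$, so $q_\theta=1-(y_\theta-1)+O(\sigma^3)$. Moreover,
$$q_0=\frac1{\bar y_0}\Big(1-\frac{s\log\bar y_0}{\phi''(1)}\Big)+o(\sigma)=\bar q_0-r+o(\sigma).$$
This is (10).

By Lemma 4, all $2^n$ sets $C\cup S$ occur. In both cases $t=1$ corresponds to radius zero, so $B=C\cup\{1\}$. The set $C$ occurs and is a proper subset of $B$. $\square$

### A.5. Proof of Theorem 3

Let $C=\{c\}$, $n=N-2$, and $\gamma=1/(1-k)>0$. For $g>0$ and $\alpha\in(0,1/n)$, set
$$\bar y=e^{-g}\mathbf 1_0+\mathbf 1_M+(1+\delta)\mathbf 1_c,\qquad \bar q=\tfrac12\mathbf 1_0+\mathbf 1_M+(1-n\alpha)\mathbf 1_c,$$
$$f_j=\delta(\mathbf 1_j-\alpha\mathbf 1_M-\mathbf 1_c),\qquad \bar a_0=a^0_0.$$
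For $\theta\ne0$, set
$$d_\theta=\frac{\bar q_\theta}{\bar y_\theta}\Big(1+\frac{\gamma}{g+\log\bar y_\theta}\Big).$$

Then $\bar q\cdot f_j=0$. The orthogonality condition in (8) holds with $D=\delta^2(1+\gamma/g)$, provided that
$$\Big(1+\frac\gamma g\Big)(2\alpha-n\alpha^2)=\frac{1-n\alpha}{1+\delta}\Big(1+\frac{\gamma}{g+\log(1+\delta)}\Big).$$
The left side is smaller at $\alpha=0$ and larger at $\alpha=1/n$, so a solution exists. The right side stays bounded as $g\to0$, and $2\alpha-n\alpha^2\ge\alpha$. Hence $\alpha\to0$ as $g\to0$.

It follows that $\bar a\to a^0$ and $\bar q\cdot(\bar a_0-\bar y)\to-\delta/2$. Fix $g$ so small that (8) holds, $\bar a>0$, and $\|\bar a-a^0\|<\varepsilon$. The last two properties persist for $a$ when $\tau$ and $\sigma$ are small.

Write $Q(y,h)=(\log y-h)^{-\gamma}/y$. Let $\mu$ be proportional to the weights
$$\tilde\mu_0=\sigma^{3\gamma},\qquad \tilde\mu_\theta=\bar q_\theta/Q(\bar y_\theta,-g)\quad(\theta\ne0).$$
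Given $t$ and $z$, define
$$q_0=\tfrac12-\sigma(1-t),\qquad h=\log y_0-\sigma^3(q_0y_0)^{-1/\gamma},$$
and let $q_\theta=\tilde\mu_\theta Q(y_\theta,h)$ for $\theta\ne0$. By the choice of $h$, this last formula also holds for $\theta=0$.

By (9), $h=-g+O(\sigma^3)$, and $h<\min\ell$ for small $\sigma$. Since $-\tilde\mu_\theta\,\partial_yQ(\bar y_\theta,-g)=d_\theta$, Taylor's theorem gives (10).

Let $\nu\propto qy\propto\mu(\ell-h)^{-\gamma}$. Then $(\nu/\mu)^{k-1}$ is a positive multiple of $\ell-h$. As $k<1$, $\phi'(\nu/\mu)$ is a strictly decreasing affine function of $\ell$. By the Lagrange conditions, $\nu$ is a worst-case prior at radius $I_\phi(\nu,\mu)$.

Lemma 4 shows that all $2^{N-2}$ sets $\{c\}\cup S$ occur. Since $n\ge2$, they include the incomparable sets $\{c,1\}$ and $\{c,2\}$. $\square$

### A.6. Proof of Theorem 4

*Step 1 (the menu).* Index plans and states by $1,\ldots,N$, with state $1$ the no-loss state. Choose $\Lambda>0$ such that $\phi''>0$ on $[1,\,1+(2N+2)/\Lambda]$. For AV@R, any $\Lambda>0$ will do.

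For small $\tau>0$, let $p_1=0$ and $p_i=\tau^{N+1-i}$ for $i\ge2$. Set $a_{i1}=\Gamma(1-p_i)$, where $\Gamma$ is chosen below. For $\theta\ge2$, set
$$a_{i\theta}=\Lambda+2\theta+\begin{cases}0,&i<\theta,\\1,&i=\theta,\\2(i-\theta+1),&i>\theta.\end{cases}$$
Let $\nu^t$ be the prior with $\nu^t_\theta=(\Lambda+t)p_\theta$ for $\theta\ge2$, and put $\mu=\nu^0$.

Fix a nonempty set $S$ with least element $i_0$. Let $t_{i_0}=2i_0+\frac32$. For $i>i_0$, define
$$t_i=\begin{cases}t_{i-1},&i\notin S,\\ 2i+s_i,&i\in S,\end{cases}\qquad\text{where }\ \frac{s_i}{1-s_i}=2i-t_{i-1}.$$
By induction, $0<t_i<2i+2$ and $s_i\in(0,1)$. Put $t=t_N$. Use the radius $\rho=I_\phi(\nu^t,\mu)$, or $\rho=t/\Lambda$ for AV@R.

*Step 2 (the worst-case prior).* The prior $\nu^t$ uniquely minimizes $\nu_1$ over $\mathcal B(\rho)$. This is immediate for AV@R. For a smooth divergence, the tangent inequality gives
$$I_\phi(\nu,\mu)\ge\rho+\big[\phi'(1+t/\Lambda)-\phi'(\nu_1^t/\mu_1)\big](\nu^t_1-\nu_1).$$
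The bracket is positive, and the inequality is strict for $\nu\ne\nu^t$ by the choice of $\Lambda$.

Now $\mathbb E_\nu[\ell]$ equals $\nu_1\log\Gamma$ plus a bounded term that does not depend on $\Gamma$. As $\Gamma\to\infty$, the worst-case priors therefore converge to $\nu^t$, uniformly in $x$. Choose $\Gamma=\Gamma(\tau)$ so that they lie within $\tau^N$ of $\nu^t$ in every coordinate, for each of the finitely many sets $S$.

*Step 3 (the support).* Put $r_i=t-2i-2\sum_{l>i}(l-i+1)x_l$. For $l<i$, Step 2 gives
$$\frac{q\cdot(a_i-a_l)}{p_i}=\frac{\Lambda+t}{y_i}-1+O(\tau)=\frac{r_i-x_i}{y_i}+O(\tau).$$

Take any sequence $\tau\to0$ along which optimal policies converge, and now let $x$ denote the limit. For $i\ge2$, Lemma 1(i) has two consequences:

- If $r_i<x_i$, then plan $i$ is eventually excluded.
- If $r_i>x_i$, then all plans below $i$ are eventually excluded.

So $x_i$ is the projection of $r_i$ onto $[0,R_i]$, where $R_i=1-\sum_{l>i}x_l$. We also have the identity $r_{i-1}=r_i+2R_i-4x_i$.

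We show by downward induction that $R_i>0$ and $r_i=R_i(t_i-2i)$ for $i\ge i_0$. This holds at $i=N$. Suppose that it holds at some $i>i_0$.

If $i\notin S$, then $r_i<0$, so plan $i$ is eventually excluded. Thus $R_{i-1}=R_i$ and $r_{i-1}=r_i+2R_i$, as required.

If $i\in S$, then $x_i=s_iR_i>0$ and $R_{i-1}=(1-s_i)R_i>0$. Moreover,
$$r_{i-1}=(2-3s_i)R_i=R_{i-1}\big(t_{i-1}-2(i-1)\big).$$

Finally, if $i_0\ge2$, then $r_{i_0}=\frac32R_{i_0}$. Hence $x_{i_0}=R_{i_0}>0$, and all lower plans are eventually excluded. If $i_0=1$, then $x_1=R_1>0$.

Every convergent sequence of optimal policies thus eventually has support $S$. By compactness, all optimal policies have support $S$ when $\tau$ is small. Since there are finitely many sets $S$, one value of $\tau$ serves for all of them. $\square$
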